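# Binary Programs under Multi-band Cost Distributions: The Exact Cost–Risk Frontier of a Nominal Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-band uncertainty lets Robust Optimization use arbitrarily shaped histograms while keeping a central property of the Bertsimas–Sim model: an uncertain Binary Program can be solved through a solver for the nominal one. We determine how far this property extends when solutions are judged by their true probability of violation. Let the costs be independent and non-negative, with arbitrary histograms, and suppose that some feasible solution exceeds a budget $T$ with a sufficiently small probability $\delta$. We seek a solution that exceeds $\rho T$ with probability at most $C\delta$. We prove that polynomially many calls to an $\alpha$-approximate nominal solver suffice if
$$\ln\frac{\rho}{\rho-1}+\frac1C<\frac1\alpha ,$$
and do not suffice if the inequality is reversed. For an exact solver, the threshold for the budget factor is thus $e/(e-1)$. Under the Small-Set Expansion Hypothesis, the same curve with $\alpha=1$ is the limit of all polynomial-time algorithms for the minimum $s$–$t$ cut problem.

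## 1 Introduction

The coefficients of an optimization problem are often known only through past observations. A solution that is good for the nominal data may then exceed its budget far too often. Robust Optimization addresses this by protecting solutions against a set of deviations.

The model of Bertsimas and Sim [1, 2] owes much of its success to two results. A robust Binary Program reduces to $n+1$ nominal problems, and a robust solution has a small probability of violation. However, the model describes each coefficient by a single symmetric band. Büsing and D'Andreagiovanni [4] developed multi-band uncertainty in order to follow the shape of real histograms. They reduce a robust Binary Program with $K$ bands to $(n+1)^{K^2}$ nominal problems, and separately study the probability of violation of a given robust solution.

These results do not compare the robust solution with the solution that is best for the histograms. This leaves a basic question open: *given arbitrary histograms and a nominal solver, how close can one get to the best combination of cost and probability of violation?* We answer it for small probabilities of violation. The answer is expressed by the function
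$$\Psi(\rho,C)=\ln\frac{\rho}{\rho-1}+\frac1C ,$$
where $\rho>1$ is the factor lost in the budget and $C\ge1$ is the factor lost in the probability.

**Outline of the contributions.** We obtain:

1. a Poisson description of the bands that has small *relative* error, however small the probability of violation is (Section 2);
2. for every reliable solution, a single linear inequality that it satisfies with a prescribed margin and that admits only reliable solutions (Section 3);
3. an algorithm that attains every pair with $\Psi(\rho,C)<1/\alpha$ by $n^{O(1)}$ calls to an $\alpha$-approximate nominal solver, for every feasible set and any number of bands (Section 4);
4. a matching unconditional lower bound on the number of calls when $\Psi(\rho,C)>1/\alpha$ (Section 5);
5. a matching hardness result for minimum $s$–$t$ cuts, under the Small-Set Expansion Hypothesis (Section 5).

For an exact solver, the frontier passes through the following points.

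| risk factor $C$ | 2 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| budget factor $\rho$ | 2.541 | 1.816 | 1.685 | 1.591 | $e/(e-1)\approx1.582$ |

**Related literature and comparison with this work.** The reductions in [1, 4], and that of Claßen, Koster and Schmeink [5], optimize a worst case over an uncertainty set. For probabilistic objectives, the closest reduction to a nominal solver is that of Nikolova [13]. It treats functions of the mean and variance, so it captures the true probability of violation for Gaussian costs. In that case an exact solver yields an approximation scheme. Our lower bound shows that this does not extend to arbitrary histograms.

For arbitrary distributions, the closest results are those of Li and Deshpande [9] and Li and Yuan [10]. They relax the budget by a factor $1+\varepsilon$ and lose an *additive* $\varepsilon$ in the probability, which is uninformative when $\delta\ll\varepsilon$. They also need more than a nominal solver: a pseudo-polynomial algorithm for the exact-weight problem, or an approximation scheme for the multi-budget problem. For knapsack problems, see [3, 6, 7, 8]. In particular, Kleinberg, Rabani and Tardos [8] obtain constant-factor guarantees for on–off sizes at arbitrarily small overflow probabilities. We know of no earlier sharp guarantee for a general nominal solver and arbitrary distributions.

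Several of our tools have known origins. Enumerating a few items and replacing the rest by a compound Poisson variable follows [10], where the error is additive. Logarithmic moment generating functions serve as linear costs in the effective bandwidths of [8] and the Bernstein approximation of [12]. Their mixtures are the monotone additive statistics of [11]. We bound tails from below by Cramér's change of measure.

### 1.1 Model and Notation

Let $J=\{1,\dots,n\}$ be a set of items and let $\emptyset\ne X\subseteq\{0,1\}^n$. We identify binary vectors with subsets of $J$. The nominal problem is
$$\min\{q'x:\ x\in X\}. \tag{BP}$$
For $\alpha\ge1$, an *$\alpha$-solver* receives a rational vector $q\ge0$ and returns some $x\in X$ whose cost is at most $\alpha$ times the optimum.

The uncertain costs $a_1,\dots,a_n$ are independent and non-negative. Each is given by a histogram, that is, a finite list of rational band values with their rational probabilities. The number of bands is arbitrary and may depend on $j$. For a budget $T>0$, we put
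$$S_x=\sum_{j\in x}a_j,\qquad R_x(T)=P[S_x>T],\qquad R^*(T)=\min_{x\in X}R_x(T).$$
We call $R_x(T)$ the *risk* of $x$. Our goal is to find $x\in X$ with
$$R_x(\rho T)\le C\,R^*(T). \tag{1}$$

The numbers $\alpha,\rho,C$ are constants. In Sections 2–4 we first choose a sufficiently small $\varepsilon>0$ with $1/\varepsilon\in\mathbb Z$, and then take the risk level $\delta>0$ sufficiently small. The constants in $O(\varepsilon)$ depend only on $\rho$ and $C$. The notation $o(\cdot)$ refers to $\delta\to0$ for fixed $\varepsilon$, and is uniform in $n$, the histograms and the solutions.

## 2 A Poisson Description of the Bands

We first replace the given bands by a constant number of common bands. Scale the costs so that $T=1-\varepsilon$, and let $\eta=\varepsilon^3$ and $\sigma=\varepsilon^4$. We obtain $\hat a_j$ from $a_j$ as follows:

- values below $\eta$ are unchanged;
- values in $[\eta,T]$ are rounded down to multiples of $\sigma$;
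- values above $T$ become $\infty$.

The sums $\hat S_x=\sum_{j\in x}\hat a_j$ satisfy
$$P[\hat S_x>T]\le R_x(T),\qquad S_x\le(1+\varepsilon)\hat S_x. \tag{2}$$
From now on, the *bands* are the possible values $\eta=v_1<\dots<v_{K-1}=T<v_K=\infty$. Their number $K$ depends only on $\varepsilon$.

Call $j$ *regular* if $P[\hat a_j<\eta]>0$. For such an item, let $s_j$ have the law of $\hat a_j$ conditioned on $\hat a_j<\eta$, and let $N_{jk}$ be Poisson with mean
$$h_{jk}=\ln\frac{P[\hat a_j\le v_k]}{P[\hat a_j<v_k]}.$$
All these variables are independent. We say that item $j$ has $N_{jk}$ *jumps* in band $k$. The maximum of $s_j$ and of the values $v_k$ with $N_{jk}\ge1$ has the law of $\hat a_j$, because the products of the factors $e^{-h_{jk}}$ telescope. We realize $\hat a_j$ as this maximum.

Let $H\subseteq J$, and suppose that all items of $x\setminus H$ are regular. Define
$$A=\sum_{j\in H}\hat a_j,\quad Y_x=\sum_{j\in x\setminus H}s_j,\quad N_k(x)=\sum_{j\in x\setminus H}N_{jk},\quad W_x=A+Y_x+\sum_kv_kN_k(x),$$
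with $\infty\cdot0=0$. The summands of $W_x$ are independent, and $N_k(x)$ is Poisson with mean $h_k(x)=\sum_{j\in x\setminus H}h_{jk}$.

Clearly $\hat S_x\le W_x$. The next lemma shows that, for a suitable $H$, this bound loses almost nothing on a given solution.

**Lemma 1.** *There is a constant $m=m(\varepsilon)$ with the following property. If $R_y(T)\le\delta<1$, then there is a set $H\subseteq y$ of size at most $m$, containing all irregular items of $y$, such that $P[W_y>1]\le e^\varepsilon\delta$.*

*Proof.* Let $F(t)=P[\hat S_y>t]$, with $F(-\infty)=1$. Since $F(T)<1$, the solution $y$ has at most $1/\eta$ irregular items. Choose an integer $r=r(\varepsilon)$ such that
$$0<\zeta:=\frac{1/\eta+1}{\sigma r-1}\le\frac\varepsilon K .$$
If $y$ has fewer than $r$ regular items, take $H=y$. Otherwise, let $H_k$ consist of $r$ regular items of $y$ with the largest values $h_{jk}$. Let $H$ be the union of all sets $H_k$ and the irregular items of $y$. Put
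$$\mu_k=\frac1\sigma\min_{j\in H_k}h_{jk},\qquad v_k'=v_k-\sigma .$$
Let $B=\sum_kv_k'N_k'$, where the $N'_k$ are new independent Poisson variables with means $\mu_k$.

*Claim 1.* $P[\hat S_y+B>T]\le e^\varepsilon F(T)$.

Fix $k$ and $t\le T$. Consider the events
$$E=\{t-v_k'<\hat S_y\le t\},\qquad E_j=E\cap\{\hat a_j\le\sigma\}\quad(j\in H_k).$$
On $E$, at most $1/\sigma$ items of $y$ exceed $\sigma$. Hence $\sum_{j\in H_k}P[E_j]\ge(r-1/\sigma)P[E]$.

Every outcome in $E_j$ has $N_{jk}=0$. Changing $N_{jk}$ to $1$ multiplies its probability by $h_{jk}$ and gives an outcome with $\hat S_y>t$. In the new outcome, at most $1/\eta+1$ items of $y$ have value at least $\eta$, and $j$ is one of them. So each outcome is produced at most $1/\eta+1$ times, and
$$\sum_{j\in H_k}h_{jk}P[E_j]\le(1/\eta+1)F(t).$$
Since $P[E]=F(t-v_k')-F(t)$, we obtain
$$\mu_kF(t-v_k')\le(\mu_k+\zeta)F(t)\qquad(t\le T).$$
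Applying this inequality repeatedly proves the claim:
$$P[\hat S_y+B>T]=\sum_{i_1,\dots,i_K\ge0}F\Big(T-\sum_ki_kv_k'\Big)\prod_k\frac{e^{-\mu_k}\mu_k^{i_k}}{i_k!}\le e^{K\zeta}F(T).$$

*Claim 2.* $P[W_y>1]\le P[\hat S_y+B>T]$.

Generate the jumps of the items of $y\setminus H$ by Poisson processes on the time interval $[0,1]$. Call a jump *free* if it is the first jump of its item $j$ and $s_j\le\sigma$. Call it *blocked* otherwise.

Let $S'$ be the sum of $A$, the values of the free jumps, and the variables $s_j$ of those items of $y\setminus H$ that have no free jump. Then $S'\le\hat S_y$. Since $\sigma\le\varepsilon v_k$ for all $k$,
$$W_y\le(1+\varepsilon)S'+(\text{total value of the blocked jumps}).$$

Condition on $A$, all $s_j$, and the free jumps with their times. By the strong Markov property, the numbers of blocked jumps in the different bands are independent Poisson variables. Only items that contribute more than $\sigma$ to $S'$ can have blocked jumps. If $S'\le T$, there are at most $1/\sigma$ such items, and each has $h_{jk}\le\sigma\mu_k$. The conditional mean in band $k$ is then at most $\mu_k$.

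We also have $v_k\le v_k'/(1-\varepsilon)$. So, when $S'\le T$, the conditional law of $W_y$ is stochastically dominated by that of $(S'+B)/(1-\varepsilon)$. When $S'>T$, the event $S'+B>T$ is certain. Therefore $P[W_y>1]\le P[S'+B>T]$, which gives Claim 2.

The two claims and (2) prove the lemma. ∎

## 3 A Linear Certificate for the Probability of Violation

Throughout this section, we assume $\Psi(\rho,C)<1$ and $\rho\ne2$. We fix $y$ and $H$ with
$$P[W_y>1]\le\delta,$$
and consider only vectors $x$ for which all items of $x\setminus H$ are regular. We write
$$D=\rho-1,\qquad L=\ln(1+1/D),\qquad p=\ln(1/\delta),\qquad \nu_k=h_k(y),\qquad M=K/\varepsilon .$$

We construct a linear function whose value at $y$ is at most about $L+1/C$, and whose value exceeds $1$ at every unreliable solution. The term $1/C$ pays for rare jumps. The term $L$ pays for a whole family of Chernoff bounds on the remaining cost.

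For a regular item, let $\kappa_j(\lambda)=\lambda^{-1}\ln E[e^{\lambda s_j}]$, with $\kappa_j(0)=E[s_j]$. This function is continuous and non-decreasing, with values in $[0,\eta]$. Put
$$\kappa_x(\lambda)=\sum_{j\in x\setminus H}\kappa_j(\lambda),\qquad\Lambda(\lambda)=\lambda\kappa_y(\lambda).$$
By convexity, $\kappa_y(\lambda)\le\Lambda'(\lambda)$.

Under the measure with density $e^{\lambda Y_y-\Lambda(\lambda)}$, the $s_j$ remain independent. So $Y_y$ has mean $\mu=\Lambda'(\lambda)$ and variance at most $\eta\mu$. If $\mu\le2$, Chebyshev's inequality gives $|Y_y-\mu|<\varepsilon$ with probability at least $1-2\varepsilon$. Returning to the original measure, we get
$$P[Y_y>\mu-\varepsilon]\ge(1-2\varepsilon)\,e^{\lambda(\kappa_y(\lambda)-\mu-\varepsilon)}. \tag{3}$$

Any $1/\eta+1$ jumps make $W_y$ exceed $1$. Hence $\nu_k=o(1)$ for every $k$. Call band $k$ *frequent* if $\nu_k>\sqrt\delta/p$, and *rare* otherwise. Band $K$ is rare, because $1-e^{-\nu_K}\le\delta$. For a frequent band, define $\theta_k$ by
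$$\nu_ke^{\theta_kv_k}=\frac{\varepsilon}{KM}.$$
Then $\theta_k\to\infty$ uniformly as $\delta\to0$, and $\theta_kv_k\le p/2+\ln p$.

Let $\mathcal F$ be a set of frequent bands, and let $b\in[0,1]$ satisfy $P[Y_y>b]\le1/2$. By Chebyshev's inequality, $\Lambda'(0)<b+\varepsilon$. The *cut-off* of $(\mathcal F,b)$ is the largest $\lambda^*$ such that
$$\Lambda'(\lambda^*)\le b+\varepsilon,\qquad\lambda^*\le2p/\varepsilon,\qquad\lambda^*\le\theta_k\quad(k\in\mathcal F).$$
With it we associate
$$\mu^*=\Lambda'(\lambda^*),\qquad U=\kappa_y(\lambda^*),\qquad V_x=Y_x+\sum_{k\in\mathcal F}v_kN_k(x).$$
If $\lambda^*=\theta_k$ for some $k\in\mathcal F$, we fix such a $k$ and put $w=v_k$. Otherwise we put $w=0$.

**Lemma 2.** *We have $U\le\min\{b+\varepsilon,\ 1-w+4\varepsilon\}$. Moreover, suppose that $x$ satisfies*
$$h_k(x)\le M\nu_k\qquad(1\le k\le K), \tag{4}$$
$$\kappa_x(\lambda)\le D+\min\{\kappa_y(\lambda),\,U-w\}+\varepsilon\qquad(0\le\lambda\le\lambda^*). \tag{5}$$
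*Then, for every $u\le b$,*
$$P[V_x>u+D+7\varepsilon]\le(1+O(\varepsilon))\,P[V_y>u]+o(\delta). \tag{6}$$
*If $\mu^*<b+\varepsilon$, then (6) holds for every $u\le1$.*

*Proof.* We have $U\le\mu^*\le b+\varepsilon$, which proves the first statement when $w=0$.

Suppose that $w=v_k>0$. For $\mu^*-\varepsilon\le u\le1$, let $i=\lceil(u+\varepsilon-\mu^*)/w\rceil$. This integer is bounded in terms of $\varepsilon$. By the definition of $\theta_k$,
$$P[N_k(y)=i]\ge c_\varepsilon\, e^{-\lambda^*iw}$$
for a constant $c_\varepsilon>0$. We combine this with (3) and use $\mu^*+iw\le u+\varepsilon+w$. Since $\lambda^*\to\infty$, a factor $e^{-\varepsilon\lambda^*}$ absorbs the constants, and
$$P[V_y>u]\ge P[Y_y>\mu^*-\varepsilon]\;P[N_k(y)=i]\ge e^{\lambda^*(U-w-u-3\varepsilon)}. \tag{7}$$
For $u=1$ the left side is at most $e^{-p}$. Hence $U\le1+w+3\varepsilon-p/\lambda^*$. As $p/\lambda^*\ge(2-o(1))w$, the first statement follows.

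Now let $x$ satisfy (4) and (5). For $0\le\lambda\le\lambda^*$, we have $\sum_{k\in\mathcal F}h_k(x)e^{\lambda v_k}\le\varepsilon$. Markov's inequality thus gives
$$P[V_x>z]\le e^{\varepsilon}\,e^{\lambda(\kappa_x(\lambda)-z)}. \tag{8}$$
We distinguish four cases for $u\le1$.

1. If $u+\varepsilon\le\Lambda'(0)$, then $P[V_y>u]\ge1-2\varepsilon$ by (3), and (6) is immediate.
2. If $u+\varepsilon=\Lambda'(\lambda)$ for some $\lambda\in[0,\lambda^*]$, then (6) follows from (3), (5) and (8) at this $\lambda$.
3. If $u+\varepsilon>\mu^*$ and $w>0$, then (6) follows from (5), (7) and (8) at $\lambda^*$.
4. If $u+\varepsilon>\mu^*$ and $\lambda^*=2p/\varepsilon$, then $\kappa_x(\lambda^*)\le D+u+2\varepsilon$. By (8), the left side of (6) is at most $e^\varepsilon\delta^2$.

These cases cover every $u\le1$, except possibly when $\mu^*=b+\varepsilon$ and $u>b$. ∎

Condition (5) is an infinite family of linear inequalities in $x$. Because $\kappa_x$ is monotone, a single inequality can enforce all of them. Let $N=2/\varepsilon$ and define
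$$I(U,z)=\int_0^U\frac{du}{D+\min\{u,\,U-z\}}\qquad(0\le z<D).$$

**Lemma 3.** *Let $0\le z<D$. There are $\lambda_i\ge0$ and $0\le\gamma_i\le1/(D-z)$ such that $Q_1(x)=\sum_{i=1}^N\gamma_i\kappa_x(\lambda_i)$ has the following properties:*

1. *$Q_1(y)\le I(U,z)$;*
2. *$Q_1(x)\le1$ implies (5) with $z$ in place of $w$.*

*Proof.* Let $\phi(u)=D+\min\{u,U-z\}$ and $u_i=iU/N$. Put $\Gamma_i=1/\phi(u_i)$ for $1\le i\le N$, and $\Gamma_{N+1}=0$. Let $\lambda_i$ be the largest $\lambda\in[0,\lambda^*]$ with $\kappa_y(\lambda)\le u_i$, and put $\gamma_i=\Gamma_i-\Gamma_{i+1}$. If there is no such $\lambda$, put $\gamma_i=\lambda_i=0$. Summation by parts gives
$$Q_1(y)\le\sum_{i=1}^N(\Gamma_i-\Gamma_{i+1})u_i=\frac UN\sum_{i=1}^N\Gamma_i\le I(U,z).$$

Given $\lambda\in[0,\lambda^*]$, let $i\ge1$ be the first index with $\kappa_y(\lambda)\le u_i$. Then $\lambda_l\ge\lambda$ for all $l\ge i$, so $Q_1(x)\ge\Gamma_i\kappa_x(\lambda)$. Since $U/N\le\varepsilon$, the inequality $Q_1(x)\le1$ implies $\kappa_x(\lambda)\le\phi(u_i)\le\phi(\kappa_y(\lambda))+\varepsilon$. ∎

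Note that $I(1,0)=L$. A frequent band of value $w$ makes (5) more demanding, but by Lemma 2 it also shortens the range of integration. The next lemma shows that the second effect prevails unless $w$ is large. It also provides the estimate needed for large $w$.

**Lemma 4.** *The function $I(U,z)$ is non-decreasing and $1/(D-z)$-Lipschitz in $U$. Moreover, there is $w_0\in(1/2,D)$, depending only on $D$, such that for $w\in[0,1]$:*

1. *if $w\le w_0$, then $I(1-w,w)\le L$;*
2. *if $w>w_0$, then $I(1-w,\tfrac12)\le\tfrac{17}{20}-\tfrac53(1-L)$.*

*Proof.* We have
$$I(U,z)=\begin{cases}\dfrac{U}{D+U-z},&U\le z,\\[2ex]\ln\dfrac{D+U-z}{D}+\dfrac{z}{D+U-z},&U\ge z.\end{cases}$$
Differentiation proves the first statement. Note also that $L<1$ gives $D>1/(e-1)$.

For $w\le1/2$, put $t=2w/(D+1-2w)\le1/D<2$. Since $\ln(1+t)\ge t/2$ on $[0,2]$,
$$I(1-w,w)=L-\ln(1+t)+t/2\le L.$$
For $w>1/2$, put $b=1-w$. Then $I(b,w)=b/(D-1+2b)$ whenever $w<D$. If $D>1$, this expression increases with $b$, so it is at most its value at $b=1/2$, which is at most $L$. We then take $w_0=1$.

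Now let $D<1$, and put $\xi=1-L\in(0,0.31)$. Expanding in powers of $\xi$, we get
$$D=\sum_{i\ge1}e^{-i}e^{i\xi}\ge0.5819+0.92\,\xi+0.99\,\xi^2. \tag{9}$$
Let $b_0=0.46(1-2\xi)$ and $w_0=1-b_0$. By (9), $1/2<w_0<D$.

The inequality $b/(D-1+2b)\le L$ is equivalent to $b(1-2\xi)\ge(1-\xi)(1-D)$. It holds for $b\ge b_0$, because (9) yields
$$\begin{aligned}b_0(1-2\xi)-(1-\xi)(1-D)&\ge0.0419-0.5019\,\xi+1.91\,\xi^2-0.99\,\xi^3\\&\ge0.0419-0.502\,\xi+1.6\,\xi^2,\end{aligned}$$
and the last polynomial has negative discriminant. This proves part 1.

For part 2, let $b<b_0$ and $t=\frac{17}{20}-\frac53\xi\in(0,1)$. By (9), $D-\frac12\ge0.546(1-t)$. Moreover, $0.546\,t=0.4641-0.91\,\xi>b$. Hence $b(1-t)\le t(D-\frac12)$, which means that $I(b,\frac12)\le t$. ∎

We call a cost vector $q$ *admissible for $H$* if $q_j=0$ for $j\in H$, $q_j=\infty$ for irregular $j\notin H$, and otherwise
$$q_j=\sum_{k=1}^Kg_kh_{jk}+\sum_{i=1}^N\gamma_i\kappa_j(\lambda_i), \tag{10}$$
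where $g_k\in[0,\infty]$, $\gamma_i\in[0,1/\varepsilon]$ and $\lambda_i\ge0$. We can now prove the main result of this section.

**Proposition 1.** *There is a vector $q$, admissible for $H$, such that $q'y\le\Psi(\rho,C)+O(\varepsilon)$ and every $x\in\{0,1\}^n$ with $q'x\le1$ satisfies*
$$P[W_x>\rho+7\varepsilon]\le(C+O(\varepsilon))\,\delta .$$

*Proof.* We define $q'x$ as the sum of three non-negative linear functions $Q_0,Q_1,Q_2$. Thus $q'x\le1$ implies that each of them is at most $1$.

*Step 1: a rough bound on all bands.* Let
$$Q_0(x)=\frac1M\sum_k\frac{h_k(x)}{\nu_k},$$
with $0/0=0$ and $h/0=\infty$ for $h>0$. Then $Q_0(y)\le\varepsilon$, and $Q_0(x)\le1$ implies (4).

*Step 2: small values and frequent bands.* We choose $\mathcal F$ and $Q_1$ so that $q'x\le1$ implies (6) for all $u\le1$. Consider first the cut-off for the set of all frequent bands and $b=1$, and let $w$ be the associated value.

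*Case A: $w\le w_0$.* We keep this cut-off and take $Q_1$ from Lemma 3 with $z=w$. By Lemmas 2 and 4, inequality (6) holds for all $u\le1$, and $Q_1(y)\le L+O(\varepsilon)$.

*Case B: $w>w_0$.* Put $b=1-w\le1-w_0<1/2$. A jump of value $w$ occurs with probability at least $\sqrt\delta/(2p)$. Together with $Y_y>b$, it forces $W_y>1$. Hence
$$P[Y_y>b]\le2p\sqrt\delta. \tag{11}$$
We now let $\mathcal F$ consist of the frequent bands of value at most $1/2$. From here on, $\lambda^*,\mu^*,U$ and $V_x$ refer to the cut-off of this pair $(\mathcal F,b)$.

Take $Q_1$ from Lemma 3 with $z=1/2$. This enforces (5) for the new cut-off. Since $U\le b+\varepsilon$, Lemma 4 gives
$$Q_1(y)\le\tfrac{17}{20}-\tfrac53(1-L)+O(\varepsilon).$$

Lemma 2 gives (6) unless $\mu^*=b+\varepsilon$ and $u>b$. In that remaining situation, (3) and (11) yield
$$e^{-\lambda^*(b+2\varepsilon-U)}\le3p\sqrt\delta ,$$
and in particular $\lambda^*\ge p/3$. We have $\kappa_x(\lambda^*)\le D+U-\frac12+\varepsilon$ and $b-U\le\frac12$. So (8) gives
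$$P[V_x>u+D+7\varepsilon]\le e^\varepsilon e^{-2\lambda^*(b+3\varepsilon-U)}\le9e^\varepsilon p^2\delta\,e^{-2\varepsilon p/3}=o(\delta).$$
Thus (6) again holds for all $u\le1$.

*Step 3: the remaining bands.* Let $\mathcal B$ be the set of frequent bands outside $\mathcal F$. It is empty in Case A. In Case B, all its bands have value above $1/2$. Let $G(t)=P[A+V_y>t]$, with $G(-\infty)=1$, and define
$$\pi_0=G(1),\qquad\pi_1(x)=\sum_{k\notin\mathcal F}h_k(x)\,G(1-v_k),\qquad\pi_2(x)=\frac12\Big(\sum_{k\in\mathcal B}h_k(x)\Big)^2 .$$
Among the outcomes with $W_y>1$, count those with no jump outside $\mathcal F$, those with exactly one, and those with exactly two that both lie in $\mathcal B$. Since $\sum_k\nu_k=o(1)$, we obtain
$$\pi_0+\pi_1(y)+\pi_2(y)\le(1+o(1))\,\delta. \tag{12}$$
Put $\Delta=C\delta-\pi_0\ge(C-1)\delta>0$ and
$$Q_2(x)=\frac{\pi_1(x)}\Delta+\sqrt{\frac{\pi_2(x)}\Delta}.$$
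This is a linear function of the $h_k(x)$. Moreover, $Q_2(x)\le1$ implies $\pi_0+\pi_1(x)+\pi_2(x)\le C\delta$.

Let $q'x\le1$. Conditioning on $A$ and applying (6), we get
$$P[A+V_x>t+D+7\varepsilon]\le(1+O(\varepsilon))\,G(t)+o(\delta)\qquad(t\le1).$$
By (4) and $\pi_2(x)\le C\delta$, the probability that $x$ has at least two jumps outside $\mathcal F$ is at most
$$\frac12\Big(\sum_{k\in\mathcal B}h_k(x)+KM\frac{\sqrt\delta}p\Big)^2=\pi_2(x)+o(\delta).$$
Distinguishing zero, one, and at least two such jumps, we conclude that
$$P[W_x>\rho+7\varepsilon]\le(1+O(\varepsilon))\big(\pi_0+\pi_1(x)\big)+\pi_2(x)+o(\delta)\le(C+O(\varepsilon))\,\delta .$$

*Step 4: the cost of $y$.* Let $z_i=\pi_i(y)/\Delta$ for $i=1,2$. By (12), $z_1+z_2\le1/C+o(1)$. In Case A we have $z_2=0$, so $q'y\le L+1/C+O(\varepsilon)$.

In Case B we use $\sqrt{z_2}\le\frac3{20}+\frac53z_2$, which gives $Q_2(y)\le\frac3{20}+\frac5{3C}+o(1)$. Since $\Psi(\rho,C)<1$,
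$$q'y\le1-\tfrac53\big(1-\Psi(\rho,C)\big)+O(\varepsilon)\le\Psi(\rho,C)+O(\varepsilon).$$

Finally, $q$ has the form (10), with $\gamma_i\le1/(D-w_0)\le1/\varepsilon$. ∎

## 4 Binary Programs with Random Costs

The vector of Proposition 1 depends on the unknown solution $y$. However, it is described by a constant number of parameters, so we can enumerate an approximation of it.

**Lemma 5.** *For fixed $\varepsilon$, one can compute in polynomial time a list of $n^{O(1)}$ non-negative rational vectors with the following property. For every $H$ with $|H|\le m(\varepsilon)$ and every $q$ admissible for $H$, the list contains a vector $\tilde q$ with*
$$\min\{q_j,2\}\le\tilde q_j\le q_j+\varepsilon/n\qquad(j\in J).$$

*Proof.* We enumerate $H$, and give cost $0$ to its items and cost $2$ to the irregular items outside it. Let $\tau=\varepsilon/(5n(K+N))$. We also enumerate the numbers $\gamma_i$, rounded up to multiples of $\tau$. This increases each summand of (10) by at most $\tau$.

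Truncate each of the $K+N$ summands at $2$. Each is then a vector that is coordinatewise non-decreasing in a single parameter, $g_k$ or $\lambda_i$. A grid of size polynomial in the input length approximates this vector within $\tau$ for all values of the parameter:

- For $g_k$, take $0$ and a geometric grid of ratio $1+\tau/2$ covering the range from $\tau/h_{\max}$ to $2/h_{\min}$. Here $h_{\max}$ and $h_{\min}$ are the extreme positive values of $h_{jk}$. If there are none, the summand vanishes.
- For $\lambda_i$, take an arithmetic grid. Indeed, $\kappa_j$ is $1$-Lipschitz and lies within $\lambda^{-1}\ln(1/p_{\min})$ of its limit, where $p_{\min}$ is the least positive input probability.

At each grid point, compute multiples of $\tau$ that exceed the true coordinates by between $\tau$ and $3\tau$. Taking running maxima along the grid preserves this property. The resulting vectors form a chain, so only $O(n/\tau)$ of them are distinct.

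The list consists of all sums of one vector for each summand. The error per summand lies between $0$ and $5\tau$. ∎

---

**Algorithm 1.** Computing a solution of small risk

**Input:** histograms of $a_1,\dots,a_n$; a budget $T>0$; an $\alpha$-solver for (BP).

**Output:** a solution $\bar x\in X$.

**Step 1:** Compute the list of Lemma 5.

**Step 2:** Call the solver on every vector of the list.

**Step 3:** Round the original costs up to multiples of $\varepsilon T/n$. For every returned solution $x$, compute the probability $\hat R(x)$ that its rounded cost exceeds $\rho T$.

**Step 4:** Return a solution $\bar x$ with the smallest value $\hat R$.

---

**Theorem 1.** *Let $\Psi(\rho,C)<1/\alpha$. There are constants $\varepsilon,\delta_0>0$, depending only on $\alpha,\rho,C$, such that Algorithm 1 returns a solution with*
$$R_{\bar x}(\rho T)\le C\,R^*(T)$$
*whenever $R^*(T)\le\delta_0$. It makes $n^{O(1)}$ non-adaptive calls to the solver, whatever the number of bands, and its remaining running time is polynomial.*

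*Proof.* We may assume that $\rho$ is rational. Step 3 is an exact convolution over $O(n/\varepsilon)$ values, so the bounds on time and calls follow from Lemma 5. Moreover,
$$R_x(\rho T)\le\hat R(x)\le R_x((\rho-\varepsilon)T). \tag{13}$$

Choose $\rho_1<\rho$ and $C_1<C$ with $\rho_1\ne2$ and $\Psi(\rho_1,C_1)<1/\alpha$. Let $y$ attain $R^*(T)$, and let $\delta>0$ satisfy $R^*(T)\le\delta\le\delta_0$. We use the scaling $T=1-\varepsilon$.

Lemma 1 provides a set $H$. Proposition 1, applied to $\rho_1$, $C_1$ and $e^\varepsilon\delta$, provides a vector $q$. Let $\tilde q$ be its approximation in the list. For sufficiently small $\varepsilon$,
$$\tilde q'y\le\Psi(\rho_1,C_1)+O(\varepsilon)\le1/\alpha .$$
On input $\tilde q$, the solver therefore returns some $x$ with $\tilde q'x\le1$. No item of $x$ has $q_j\ge2$, so $q'x\le1$ as well. By (2), the inequality $\hat S_x\le W_x$, and Proposition 1,
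$$R_x\big((1+\varepsilon)(\rho_1+7\varepsilon)\big)\le(C_1+O(\varepsilon))\,e^\varepsilon\delta .$$
For sufficiently small $\varepsilon$, this implies $R_x((\rho-\varepsilon)T)\le C\delta$. By (13),
$$R_{\bar x}(\rho T)\le\hat R(\bar x)\le\hat R(x)\le C\delta .$$
The algorithm does not depend on $\delta$. We may thus take $\delta=R^*(T)$, or let $\delta\to0$ if $R^*(T)=0$. ∎

If $R^*(T)>\delta_0$, every solution satisfies (1) with the constant $1/\delta_0$. This gives a statement for all risk levels.

**Corollary 1.** *For every $\rho>1/(1-e^{-1/\alpha})$, there is a constant $C$ such that Algorithm 1 attains (1) on all instances.*

*Remark 1.* Theorem 1 also applies to the value-at-risk $\mathrm{VaR}_\delta(x)=\min\{t\ge0:R_x(t)\le\delta\}$. For $\Psi(\rho,C)<1/\alpha$ and sufficiently small $\delta$, it yields a solution $x$ with
$$\mathrm{VaR}_{C\delta}(x)\le\rho\,\min_{y\in X}\mathrm{VaR}_\delta(y).$$
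To obtain it, run the algorithm with a slightly smaller $\rho$ on a fine geometric grid of budgets. The grid ranges from $1/(2\rho)$ times the least positive band value to the largest possible total cost. Return the solution for the first budget with $\hat R(\bar x)\le C\delta$.

## 5 Optimality of the Frontier

Both lower bounds use the same family of histograms. Suppose that $\Psi(\rho,C)>1/\alpha$. Choose rationals $\rho'>\rho$ and $C'>C$ with $\Psi(\rho',C')>1/\alpha$. For an integer $N$, put
$$w_i=\rho'-1+\frac iN,\qquad f_i=\frac1{Nw_i}\quad(1\le i\le N),\qquad f_{N+1}=\frac1{C'} .$$
The sum of the $f_i$ tends to $\Psi(\rho',C')$ as $N\to\infty$. Fix $N$ with $\sum_{i=1}^{N+1}f_i>1/\alpha$. Fix also a rational $\beta>0$ with
$$(1-\beta)\rho'>\rho,\qquad1-2\beta>C\,(1/C'+\beta).$$

Given an integer $r\ge1$ and a rational $0<t\le\beta/(Nr)$, define
$$e_1=0,\qquad e_{i+1}=re_i+2,\qquad E=e_{N+1},\qquad\delta=(1/C'+\beta)\,t^E .$$
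There is one *common item*. Every other item has a *class* in $\{1,\dots,N+1\}$ and a *mass* $\mu\in(0,1]$. Costs are zero except in the following events:

- the common item costs $1-i/N$ with probability $t^{E+1-e_{i+1}}$, for $1\le i<N$;
- an item of class $i\le N$ costs $\mu w_i$ with probability $t^{e_i}$;
- an item of class $N+1$ costs $\rho'$ with probability $\mu t^E$.

**Lemma 6.** *Let $x$ contain the common item.*

1. *If $x$ has at most $r$ other items, and its mass in each class $i$ is at most $f_i$, then $R_x(1)\le\delta$.*
2. *If $x$ contains a set of at most $r$ items of one class with total mass in $[1-\beta,1]$, then $R_x(\rho)>C\delta$.*

*Proof.* 1) Some item of class $N+1$ has positive cost with probability at most $t^E/C'$. Suppose that this does not happen. The classes $1,\dots,i$ together cost at most $i/N$. So a violation requires that, for some $i<N$, the common item costs $1-i/N$ and an item of a class in $\{i+1,\dots,N\}$ has positive cost. This has probability at most $Nr\,t^{E+1}\le\beta t^E$.

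2) Let the class be $i\le N$. With probability at least $t^{E+1-e_{i+1}}\,t^{re_i}=t^{E-1}$, the common item costs at least $1-i/N$ and all items of the set have positive cost. The total is then at least $1-i/N+(1-\beta)w_i\ge(1-\beta)\rho'>\rho$.

If the class is $N+1$, then by inclusion–exclusion some item costs $\rho'$ with probability at least $(1-\beta)t^E-t^{2E}$. In both cases $R_x(\rho)\ge(1-2\beta)t^E>C\delta$. ∎

A reliable solution must therefore spread its mass over the classes. A linear objective, in contrast, is served well enough by concentrating on a single class.

**Theorem 2.** *Let $\Psi(\rho,C)>1/\alpha$, $\delta_0>0$ and $d\in\mathbb N$. Consider a possibly randomized algorithm that accesses $X$ only through at most $n^d$ calls to an $\alpha$-solver. For infinitely many $n$, there are an instance with $R^*(T)\le\delta_0$ and an $\alpha$-solver on which the algorithm attains (1) with probability $O(1/n)$.*

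*Proof.* Choose a constant $n_0$ such that the numbers $n_i=\lfloor f_in_0\rfloor$ satisfy
$$\sum_{i=1}^{N+1}n_i\ge n_0/\alpha+d.$$
Let $T=1$ and $r=(N+1)n_0$, and fix $t$ so that $\delta\le\delta_0$. Each class has $(n-1)/(N+1)$ items, all of mass $1/n_0$.

A *decoy* consists of the common item and $n_0$ items of one class. The hidden solution $y$ consists of the common item and $n_i$ uniformly random items from each class $i$. Let $X$ consist of $y$ and all decoys. By Lemma 6, $R^*(1)\le\delta$ and no decoy satisfies (1).

The solver returns a cheapest decoy whenever this is a valid answer, and returns $y$ otherwise. Ties are broken by a fixed rule.

Fix a query $q$, and let $q_0$ be the cost of the common item. Mark the $n_0$ cheapest items in each class, and let $z$ be the least cost of an unmarked item. Some decoy costs at most $q_0+n_0z$. If $y$ has at most $d$ marked items, then $q'y\ge q_0+n_0z/\alpha$, and the solver returns a decoy. Both $y$ and the set of marked items have constant size. So $y$ has more than $d$ marked items with probability $O(n^{-d-1})$.

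Fix the random bits of the algorithm, and consider its run when every answer is a cheapest decoy. This run does not depend on $y$. By the union bound, the true run differs from it with probability $O(1/n)$. Its output equals $y$ with probability $O(1/n)$. Averaging over the random bits and then fixing $y$ proves the theorem. ∎

In these instances the risk level does not depend on $n$, and all coefficients but one take at most two values.

The frontier also limits algorithms that see the whole feasible set. Consider a graph $G=(V,\omega)$ with non-negative edge weights whose weighted degrees $\mu(v)$ sum to $1$. Write $\mu(S)=\sum_{v\in S}\mu(v)$, and let $\partial S$ be the weight of the edges leaving $S$.

We use the following result of Raghavendra, Steurer and Tulsiani [14, Theorem 3.5, with the Gaussian estimate of Remark 3.4]. Assume the Small-Set Expansion Hypothesis. For every integer $k\ge2$ and every $\beta\in(0,1)$, there is $c>0$ such that, for all sufficiently small $\gamma>0$, it is NP-hard to distinguish the following cases.

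- **Yes:** $V$ can be partitioned into $k$ sets $S$, each with $\mu(S)=1/k$ and $\partial S\le2\gamma/k$.
- **No:** every $S$ with $\beta/2\le\mu(S)\le1-\beta/2$ has $\partial S\ge c\sqrt\gamma$.

**Theorem 3.** *Let $X$ be the set of $s$–$t$ cuts of an undirected graph with independent random edge costs.*

1. *If $\Psi(\rho,C)<1$, then (1) can be attained in polynomial time whenever $R^*(T)$ is below a positive constant.*
2. *If $\Psi(\rho,C)>1$, then under the Small-Set Expansion Hypothesis it is NP-hard to distinguish $R^*(T)\le\delta$ from $R^*(\rho T)>C\delta$. This remains true if the input $\delta$ must lie below any given positive constant.*

*Proof.* Part 1 is Theorem 1 with $\alpha=1$.

For part 2, choose a rational $T>1$ such that $\rho_1=\rho T$ satisfies $\Psi(\rho_1,C)>1$. We use the above histograms for $\rho_1$, $C$ and $\alpha=1$. Fix $k\ge2$ with $\sum_i\lfloor f_ik\rfloor\ge k$. Given $G$, let $r=|V|$ and build the following graph.

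- The source and the sink are joined by an edge, which is the common item.
- Each $v\in V$ gives a path $v^0,v^1,\dots,v^{N+1}$, where $v^0$ is the source and $v^{N+1}$ is the sink. The edge $v^{i-1}v^i$ is an item of class $i$ and mass $\mu(v)$.
- Each edge $uv$ of $G$ gives edges $u^iv^i$ for $1\le i\le N$, each of deterministic cost $\rho'\omega(uv)/(c\sqrt\gamma)$.

We may take $c$ and $\sqrt\gamma$ rational. The parameter $t$ is a sufficiently small constant multiple of $1/r$. Since $E=O(r^N)$, all probabilities have polynomial encoding length.

In the Yes case, assign a class to each of the $k$ parts, using class $i$ at most $\lfloor f_ik\rfloor$ times. Put $v^i$ on the source side exactly when $i$ is smaller than the class of the part containing $v$. This cut contains one edge of each path and has mass at most $f_i$ in class $i$. Its deterministic edges $u^iv^i$ cost at most $2N\rho'\sqrt\gamma/c$ in total, which is at most $T-1$ for small $\gamma$. By Lemma 6, $R^*(T)\le\delta$.

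In the No case, take any cut $x$, and let $U_i$ be the set of those $v$ for which $v^i$ is on the source side. If some $U_i$ has $\beta/2\le\mu(U_i)\le1-\beta/2$, then the deterministic edges cost at least $\rho'>\rho_1$. Hence $R_x(\rho_1)=1>C\delta$.

Otherwise, since $U_0=V$ and $U_{N+1}=\emptyset$, there is an index $i$ with $\mu(U_{i-1})>1-\beta/2$ and $\mu(U_i)<\beta/2$. The cut then contains edges of class $i$ with total mass at least $1-\beta$. By Lemma 6, $R_x(\rho_1)>C\delta$. ∎

## 6 Conclusions and Future Work

A nominal solver is enough to optimize under arbitrary independent histograms, with any number of bands and with a guarantee relative to the true optimum. At small risk levels, the unavoidable loss is described exactly by the curve $\ln\frac{\rho}{\rho-1}+\frac1C=\frac1\alpha$. We have not decided whether the points on the curve itself are attainable.

Algorithm 1 establishes what is possible in polynomial time, but it is not practical as it stands. The exponent in its number of calls is large, and the constant $\delta_0$ given by the proof is very small. Two questions remain open. The first is whether the exponent can be made independent of the distance to the frontier. The second is the best risk factor $C$ at moderate risk levels, where Corollary 1 gives only a large constant.
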